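# How Much Entanglement Is Needed to Achieve Minimax Expected Relative Entropy from an Unknown Quantum State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantum version of Krichevskiy's single-letter prediction problem. A rule measures $n$ copies of an unknown $m$-level state $\rho$ and outputs a guess $\sigma$. It measures adaptively, at most $t$ copies at a time, and keeps only classical data between measurements. Its cost is the maximal expected relative entropy $\mathrm D(\rho\|\sigma)$. First, for fixed $m$ and $t=1$, we show that the smallest possible cost is $(K_m+o(1))\ln n/n$. Here $K_m$ is the value of an explicit maximization problem; for instance, $K_2=1$, $K_3=4$ and $K_4=28/3$. Second, for fixed $m$ and $t\to\infty$ with $\ln t/\ln n\to b\in[0,1]$, we determine the corresponding constant $K_m(b)$. It has order $m^2+(1-b)m^3$, and for $m\ge9$ it exceeds the constant for unrestricted measurements whenever $b<1$. Third, for $t=1$, we prove a lower bound with a logarithmic factor that holds for all $m$ and $n$. For bounded $t\ge2$ we obtain only upper and lower bounds on the constant.

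## 1 Introduction

A code designed for an estimate of a source is longer than a code designed for the source itself, and relative entropy measures the excess. Krichevskiy [12] asked how small the expected excess can be made, in the worst case over all $m$-letter sources, when the estimate is based on $n$ letters. He proved the asymptotic lower bound $(m-1)/(2n)$. Braess, Forster, Sauer and Simon [2] gave a lower bound for every $n$, and conjectured that Krichevskiy's bound is attained if rare letters receive special treatment. Braess and Sauer [3] confirmed this. Thus rare letters complicate the optimal rule but do not raise its asymptotic cost.

The same question arises for a quantum source, where relative entropy again measures excess code length [15]. The many-letter version was treated by Hayashi [10]. In the single-letter version, the learner must also decide how to measure the sample. Joint measurements on many copies are hard to perform, so the answer should be given as a function of the number $t$ of copies measured together. The following is known.

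1. For a qubit, non-adaptive Pauli measurements lead to a cost of order at least $n^{-1/2}$ (Ferrie and Blume-Kohout [6]). With unrestricted measurements the order is $\ln n/n$ (Acharya and Guţă [1]).
2. Up to logarithmic factors, relative entropy $\varepsilon$ can be reached with high probability from $m^2/\varepsilon$ copies measured jointly, or from $m^3/\varepsilon$ copies measured adaptively one by one (Flammia and O'Donnell [7]). The report [16] announces that a logarithmic factor is necessary for unrestricted measurements.
3. For trace distance, the dependence on $t$ is known up to constant factors [5, 11, 13, 14]. Batches of $m^2$ copies are already as good as unrestricted measurements.

We determine the asymptotic minimax cost, including its constant, in every fixed dimension. We do so for $t=1$ and for all growing batch sizes $t=n^{b+o(1)}$. In contrast to the classical problem, rare letters now decide the answer: the constant comes from an optimization over spectra whose entries are powers of $n$. In contrast to item 3, even batches of $n^{0.99}$ copies lose a factor of order $m$ as $n\to\infty$.

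The reason is as follows. An eigenvector with a small eigenvalue has to be aligned against each eigenvector with a much larger one. Eigenvectors that occur many times in a batch can all be handled at once. Those that occur rarely in a batch compete for a single unit of information.

Our lower bounds use the van Trees method [8]. The underlying information inequality is related to those of Yuen and Lax [17] and Gill and Massar [9]. Nayak and Zhou [13] also bound the Fisher information of rotated states of fixed spectrum. Our rule begins with a multiscale localization in the spirit of [4, 7], and its main measurement adapts the optical idea of interfering a weak signal with a stronger reference.

*Structure of the paper:* Section 2 fixes the notation and states the main theorem. In section 3, we discuss the constants. Section 4 contains the lower bounds. In section 5, we construct a rule that matches them asymptotically.

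*A technical simplification:* We write all measurements with finitely many outcomes. The lower bounds hold for general outcome spaces as well, with sums replaced by integrals against the trace measure of the measurement.

## 2 Notations and the Main Result

A *state* is a positive semidefinite $m\times m$ matrix of trace one, where $m\ge2$. A *measurement* on $t'$ copies is a family of positive semidefinite operators $M_y$ on $(\mathbb C^m)^{\otimes t'}$ with sum $I$. It produces the outcome $y$ with probability $\operatorname{tr}(M_y\rho^{\otimes t'})$.

A *rule of batch size $t$* proceeds in rounds. In each round it measures at most $t$ fresh copies. Their number and the measurement may depend on all earlier outcomes. After using at most $n$ copies, the rule outputs a state $\sigma$. With $\mathrm D(\rho\|\sigma)=\operatorname{tr}\rho(\ln\rho-\ln\sigma)$, the smallest possible cost is
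$$R_{m,n}(t)=\inf_{\text{rules}}\ \sup_\rho\ \mathbb E\,\mathrm D(\rho\|\sigma).$$

Let $\mathcal A_m=\{a\in\mathbb R^m:0=a_1\le a_2\le\dots\le a_m\le1\}$. A point $a$ stands for eigenvalues of orders $n^{-a_1},\dots,n^{-a_m}$. For $0\le k\le m$, put
$$F_k(a)=\sum_{j=1}^m\left[\ \sum_{i\le k,\ i<j}(a_j-a_i)+\Big(\sum_{k<i<j}\sqrt{a_j-a_i}\Big)^2\right].\tag{1}$$
For $0\le b\le1$, define
$$K_m=\max_{a\in\mathcal A_m}F_0(a),$$
$$K_m(b)=\max\{F_k(a):1\le k\le m,\ a\in\mathcal A_m,\ a_i\ge b\text{ for all }i>k\}.$$

**Theorem 1.** *Let $m$ be fixed and $n\to\infty$.*

*(a) $R_{m,n}(1)=(K_m+o(1))\,\dfrac{\ln n}{n}$.*

*(b) If $t=t_n\to\infty$ and $\ln t/\ln n\to b\in[0,1]$, then $R_{m,n}(t)=(K_m(b)+o(1))\,\dfrac{\ln n}{n}$.*

This follows from Theorems 3 and 4 below. For bounded $t\ge2$, monotonicity in $t$ places all limit points of $nR_{m,n}(t)/\ln n$ between $K_m(0)$ and $K_m$. For $m\ge3$ we do not determine the constant in that case.

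Throughout, $L=\ln n$. The symbols $O$ and $o$ may depend on $m$ and on the sequence $t_n$, but not on $\rho$.

*Words:* Given an orthonormal basis $(e_i)$, we identify a word $w$ with the corresponding tensor product of basis vectors. Let $N_i(w)$ count the occurrences of the letter $i$ in $w$. For $i\ne j$, let $T_{i\to j}$ be the sum, over all positions, of $e_je_i^*$ acting at that position. Then $T_{i\to j}w$ is a sum of $N_i(w)$ distinct words, so
$$\|T_{i\to j}w\|^2=N_i(w),\qquad \|T_{i\to j}^*w\|^2=N_j(w).\tag{2}$$

## 3 The Constants

Put $\kappa=\lfloor m^2/4\rfloor$ and $K_1=0$.

**Proposition 1.**

1. *$\max_r r^2(m-r)\le K_m\le m^3/\sqrt{27}$.*
2. *$\max\{\kappa,(1-b)K_{m-1}\}\le K_m(b)\le\kappa+(1-b)K_{m-1}$. In particular, $K_m(1)=\kappa$.*
3. *If $m\ge9$ and $b<1$, then $K_m(b)>\kappa$.*
4. *The first values are:*

| $m$ | 2 | 3 | 4 |
|---|---|---|---|
| $K_m$ | $1$ | $4$ | $28/3$ |
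| $K_m(b)$ | $1$ | $2$ | $\max\{4,\,5-2b\}$ |

*Proof.* A vertex of $\mathcal A_m$ consists of $r$ zeros followed by ones. There $F_0=r^2(m-r)$ and $F_m=r(m-r)$. Since $F_m$ is linear, its maximum is $\kappa$. By Cauchy–Schwarz, $F_0(a)\le\sum_j(j-1)\sum_{i<j}(a_j-a_i)$. This bound is linear, and at a vertex it is at most $r(m^2-r^2)/2\le m^3/\sqrt{27}$. This proves item 1.

The linear part of (1) is at most $\kappa$. The remaining part is the function $F_0$ of the numbers $a_{k+1},\dots,a_m\in[b,1]$. It is shift invariant and homogeneous of degree one, so for $k<m$ its maximum is $(1-b)K_{m-k}$. Repeating the last coordinate shows that $K_m$ is nondecreasing in $m$. Item 2 follows.

For item 3, take $k=\lfloor m/2\rfloor$ zeros, two entries $b$, and $s=\lceil m/2\rceil-2$ ones. Then $F_k(a)=\kappa+(1-b)(4s-2k)$, and $4s>2k$ for $m\ge9$.

For item 4, note that $F_k=F_m$ if $k\ge m-2$, and that we may take $a_m=1$. For $m=3$ we have $F_0=2+2\sqrt{1-a_2}$. For $m=4$, put $p=\sqrt{1-a_2}\ge q=\sqrt{1-a_3}$. Then $F_1=3+2p^2-(p-q)^2$, with maximum $5-2b$. The function $F_0$ decreases in $a_2$. At $a_2=0$ it equals $8+4q-3q^2$, with maximum $28/3$. ∎

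For $m=4$ and $t=1$, the maximizer is $a=(0,0,5/9,1)$. Thus the worst case involves an eigenvalue of order about $n^{-5/9}$.

## 4 Lower Bounds on the Smallest Possible Cost

Fix a rule of batch size $t$ and a spectrum $x_1\ge\dots\ge x_m\ge0$. We use the prior $\rho=\sum_ix_iu_iu_i^*$, where $u_1,\dots,u_m$ are the columns of a Haar random unitary $U$. In this section, expectations are taken over $U$ and the outcomes. For a matrix $B$ we write $B_{ij}=u_i^*Bu_j$.

**Lemma 1.** *There are numbers $\theta_{ij}\in[0,1]$, defined for $i<j$ with $x_i>0$, such that every bounded Hermitian function $B$ of the outcomes satisfies*
$$\big(\mathbb E[B_{jj}-B_{ii}]\big)^2\le nx_i\theta_{ij}\,\mathbb E|B_{ij}|^2.\tag{3}$$
*Moreover, for $0\le k<j$ and $\xi=x_{k+1}+\dots+x_m$,*
$$\sum_{k<i<j,\ x_i>0}\theta_{ij}\le\Big(1+\sqrt{m(t-1)\xi}\Big)^2.\tag{4}$$

We prove Lemma 1 in subsection 4.1. Its first consequence holds without any passage to a limit.

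**Theorem 2.** *For all $n\ge1$ and $1\le r<m$,*
$$R_{m,n}(1)\ \ge\ \frac{r^2(m-r)}{n+r^2(m-r)}\,\ln\frac{n}{4r^3}.$$
*The bound holds even if $\rho$ is known to have rank $r$.*

*Proof.* We may assume $n>4r^3$. Replacing $\sigma$ by $(1-\delta)\sigma+\delta I/m$ raises the cost by at most $-\ln(1-\delta)$, so we may also assume that the eigenvalues of $\sigma$ are bounded away from zero.

Put $s=m-r$ and $h=1+n/(r^2s)$. Take $\rho=P/r$, where $P$ is a random projector of rank $r$, and define
$$\alpha(B)=\tfrac1r\,\mathbb E\operatorname{tr}(PB),\qquad\beta(B)=\tfrac1s\,\mathbb E\operatorname{tr}((I-P)B).$$
By (4), $\sum_{i\le r<j}\theta_{ij}\le s$. Summing the square roots of (3) over $i\le r<j$ and applying Cauchy–Schwarz gives
$$(\beta(B)-\alpha(B))^2\le(h-1)\,\alpha(B^2).$$
Apply this to $B-\alpha(B)I$. Another use of Cauchy–Schwarz gives $\beta(B)^2\le h\,\alpha(B^2)$.

Let $Z=r\sigma$. Since $r\alpha(Z)+s\beta(Z)=r$, we have
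$$\mathbb E\,\mathrm D(\rho\|\sigma)=\alpha(Z-I-\ln Z)+\tfrac sr\,\beta(Z).$$
Put $\lambda=\ln(sh/r)>0$ and $B=f(Z)$, where $f(z)=\sqrt{(-1-\ln z)_+}$. Since $f(z)^2\le z-1-\ln z$,
$$h\,\mathbb E\,\mathrm D(\rho\|\sigma)\ge\beta(B)^2+e^\lambda\beta(Z)\ge\beta\big(2\sqrt\lambda\,B+e^\lambda Z\big)-\lambda.$$
With $v=e^\lambda z$, we have $\sqrt\lambda f(z)\ge\lambda-(1+\ln v)_+$ and $v-2(1+\ln v)_+\ge-\ln4$. The right-hand side is therefore at least $\lambda-\ln4\ge\ln(n/(4r^3))$. ∎

For $r\le m/2$ and small $\varepsilon$, expected loss $\varepsilon$ thus requires at least of the order of $(r^2m/\varepsilon)\ln(1/\varepsilon)$ single-copy measurements. The sharp asymptotic bound needs eigenvalues of many different sizes.

**Theorem 3.** *In both cases of Theorem 1, $R_{m,n}(t)$ is at least the stated expression.*

The proof is in subsection 4.2.

### 4.1 Proof of Lemma 1

For anti-Hermitian $A$ and smooth $f$, let $\partial_Af(U)=\frac{d}{ds}f(Ue^{sA})|_{s=0}$. Extend this complex-linearly in $A$. Let $\partial$ be the operator belonging to the matrix unit in position $(j,i)$. It obeys the product rule, and $\int\partial f\,dU=0$ by invariance of Haar measure. Direct computation gives
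$$\partial\rho=(x_i-x_j)u_ju_i^*,\qquad\partial B_{ji}=B_{jj}-B_{ii}.$$

Let $p$ be the probability of a complete sequence of outcomes, as a function of $U$. It is smooth and nonnegative, so $\partial p=0$ wherever $p=0$. The same holds for the conditional probabilities in each round. Integrating $\partial(pB_{ji})$ and summing over all sequences yields
$$\mathbb E[B_{jj}-B_{ii}]=-\mathbb E[B_{ji}\,\partial p/p].\tag{5}$$

Consider a round that applies $(M_y)$ to $\omega=\rho^{\otimes t'}$. Form words in the basis $(u_i)$ and write $T_i=T_{i\to j}$. Then $\partial\omega=(1-x_j/x_i)T_i\omega$. For a projector $\Pi$ onto a set of words, put
$$J_i(\Pi)=\sum_y\frac{|\operatorname{tr}(M_yT_i\Pi\omega)|^2}{\operatorname{tr}(M_y\omega)},$$
omitting outcomes of probability zero. Define
$$\theta_{ij}=\frac1{nx_i}\,\mathbb E\sum_{\text{rounds}}J_i(I).$$

The score $\partial p/p$ is the sum of the scores of the rounds. Given $U$, these are martingale differences. Hence $\mathbb E|\partial p/p|^2\le nx_i\theta_{ij}$, and (3) follows from (5) by Cauchy–Schwarz.

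It remains to bound $J_i(I)$. Since $\Pi$ commutes with $\omega$, Cauchy–Schwarz gives
$$|\operatorname{tr}(M_yT_i\Pi\omega)|^2\le\operatorname{tr}(M_yT_i\Pi\omega T_i^*)\,\operatorname{tr}(M_y\Pi\omega).\tag{6}$$
Together with (2), this implies
$$J_i(\Pi)\le\sum_{w\in\Pi}(w^*\omega w)\,N_i(w).\tag{7}$$
In particular $J_i(I)\le t'x_i$, so $\theta_{ij}\le1$.

For $k<i<j$, let $\Pi_i$ project onto the words with one letter $i$ and all other letters at most $k$. Put $\rho_0=\sum_{l\le k}x_lu_lu_l^*$. Then $T_i\Pi_i\omega T_i^*=x_iW$, where
$$W=\sum_{c=1}^{t'}\rho_0^{\otimes(c-1)}\otimes u_ju_j^*\otimes\rho_0^{\otimes(t'-c)}.$$
The operator $W$ does not depend on $i$, and the $\Pi_i$ are mutually orthogonal. So (6) gives
$$\sum_i\frac{J_i(\Pi_i)}{x_i}\le\sum_y\operatorname{tr}(M_yW)\le t'.$$
A word outside $\Pi_i$ that contains $i$ has a letter larger than $k$ at some other position. So (7) gives $J_i(I-\Pi_i)\le t'x_i(t'-1)\xi$. By the triangle inequality in $\ell^2$,
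$$\sum_i\frac{J_i(I)}{x_i}\le t'\Big(1+\sqrt{m(t-1)\xi}\Big)^2.$$
Summing over the rounds proves (4). ∎

### 4.2 Proof of Theorem 3

By continuity, it suffices to prove the lower bound $(F_k(a)-o(1))L/n$ for fixed $0=a_1<\dots<a_m<1$. In case (a) we take $k=0$. In case (b) we take $k\ge1$ and $a_i>b$ for all $i>k$; when $b=1$, the choice $k=m$ suffices.

Let $x_i$ be proportional to $n^{-a_i}$. In both cases $(t-1)\xi\to0$, so the right-hand side of (4) is $1+o(1)$. We may assume $\mathbb E\,\mathrm D(\rho\|\sigma)=O(L/n)$, since otherwise there is nothing to prove. Note that $L/n=o(x_m)$.

Write $\sigma=\sum_jy_jv_jv_j^*$ with $y_1\ge\dots\ge y_m$. Put $P_{ij}=|u_i^*v_j|^2$ and $d(p,q)=p\ln(p/q)-p+q\ge0$. The matrix $(P_{ij})$ is doubly stochastic, so
$$\mathrm D(\rho\|\sigma)=\sum_{i,j}P_{ij}\,d(x_i,y_j)\ \ge\ \sum_jd(x_j,y_j).\tag{8}$$
The inequality follows from Birkhoff's theorem and rearrangement.

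Let $G$ be the event that $1/2<y_j/x_j<2$ for all $j$. It depends only on the outcomes. We have $d(p,q)\ge p/6$ whenever $q/p\notin(1/2,2)$. Hence the inequality in (8) shows that $\Pr(G)\to1$.

On $G$, for large $n$ and $i\ne j$, we also have $d(x_i,y_j)\ge x_m/6$. Hence the identity in (8) shows that $\mathbb E[1_GP_{ij}]\to0$ for $i\ne j$, and therefore $\mathbb E[1_GP_{jj}]\to1$.

Now apply (3) to $B=1_Gv_jv_j^*$. Since $|B_{ij}|^2\le1_GP_{ij}$, we obtain
$$x_i\,\mathbb E[1_GP_{ij}]\ge\frac{1-o(1)}{n\theta_{ij}}\qquad(i<j).$$
On $G$ we have $d(x_i,y_j)\ge x_i((a_j-a_i)L-2)$. Inserting this in (8) gives
$$\mathbb E\,\mathrm D(\rho\|\sigma)\ge(1-o(1))\,\frac Ln\sum_{i<j}\frac{a_j-a_i}{\theta_{ij}}.$$
Use $\theta_{ij}\le1$ for $i\le k$. For $i>k$, use (4) and Cauchy–Schwarz, separately for each $j$. The sum is then at least $(1-o(1))F_k(a)$. ∎

## 5 A Rule That Matches the Lower Bound

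**Theorem 4.** *In both cases of Theorem 1, $R_{m,n}(t)$ is at most the stated expression.*

Let $n$ be large. We replace $t$ by the largest power of two not exceeding $\min\{t,n/L\}$, which preserves the hypotheses. Choose an integer $H$ such that $\tau=2^{-H}$ satisfies $L^{1.3}\le n\tau<2L^{1.3}$. Put
$$\gamma=L^{-0.05},\qquad\Lambda=L^{0.4},\qquad M=\begin{cases}L^{0.02}&\text{in case (a)},\\ \min\{L^{0.02},t^{1/3}\}&\text{in case (b)}.\end{cases}$$
Then $M\to\infty$ and $\gamma\le M^{-2}$.

*The elementary estimate:* Given an orthonormal basis, consider the $m^2$ observables $e_ie_i^*$, $e_ie_j^*+e_je_i^*$ and $\mathrm i(e_ie_j^*-e_je_i^*)$, where $i<j$. Measure each on $N$ single copies and average the outcomes. These lie in $[-1,1]$ and have second moment at most $\rho_{ii}+\rho_{jj}$ (with $j=i$ for the first kind). We obtain an unbiased Hermitian estimate with
$$\mathbb E|\hat\rho_{ij}-\rho_{ij}|^2\le(\rho_{ii}+\rho_{jj})/N.\tag{9}$$

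*Localization:* The first stage locates $\rho$ up to a small relative error.

**Lemma 2.** *Adaptive measurements on $o(n)$ single copies produce a Hermitian matrix $S$ such that, with probability at least $1-n^{-2}$, the state $\rho$ belongs to*
$$\mathcal C=\{X\text{ a state}:(1-\gamma)S\le X+\tau I\le(1+\gamma)S\}.$$

If $\mathcal C$ is empty, the rule outputs $I/m$. Otherwise we work in an eigenbasis of $S$. Its eigenvalues satisfy
$$2\ge s_1\ge\dots\ge s_m\ge\tau/2,\qquad s_1\ge1/(2m).$$
Call $i$ *frequent* if $ts_i\ge M^2$, and *rare* otherwise. Let $k$ be the number of frequent indices. Then $k=0$ in case (a) and $k\ge1$ in case (b). Call a pair $i<j$ *separated* if $s_i\ge M^6s_j$.

*The main measurement:* The second stage realizes the allocations of information permitted by Lemma 1.

**Lemma 3.** *Let positive numbers $\theta_{ij}$ be given for the separated pairs. Suppose that $\theta_{ij}=1$ for $i\le k$, and that $\sum_{i>k}\theta_{ij}\le1$ for each $j$. Then there is one measurement on $t$ copies, with statistics $Y_{ij}$, such that for all $\rho\in\mathcal C$ and all separated pairs*
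$$\mathbb EY_{ij}=\rho_{ij},\qquad\mathbb E|Y_{ij}-\rho_{ij}|^2\le\big(1+O(M^{-1/2})\big)\frac{s_i}{t\,\theta_{ij}}.$$
*The implied constant depends only on $m$.*

The two lemmas are proved in subsections 5.1 and 5.2.

*Proof of Theorem 4.* Put $a_i=\ln(s_1/s_i)/L$, so that $a\in\mathcal A_m$. For each $j$, choose the $\theta_{ij}$ of the separated pairs with $i>k$ proportional to $\sqrt{a_j-a_i}$, with sum one. Then $1/\theta_{ij}=O(\sqrt L)$, and
$$\sum_{\text{separated pairs}}\frac{a_j-a_i}{\theta_{ij}}\le F_k(a).\tag{10}$$

After localization, form the elementary estimate with $N=\lceil n/M\rceil$. Use it for the diagonal and for the pairs that are not separated. Apply Lemma 3 to as many further batches as possible; they contain $n-o(n)$ copies. Use the averages of the $Y_{ij}$ for the separated pairs. This defines a Hermitian matrix $\hat\rho$.

For $X>0$ and Hermitian $\Delta$, let $q_X(\Delta)=\operatorname{tr}(\Delta X^{-1}\Delta X^{-1})$. This quantity decreases as $X$ increases. Define a Euclidean norm by
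$$\|\Delta\|_S^2=\int_0^\infty q_{S+uI}(\Delta)\,du+\Lambda\tau\,q_S(\Delta).$$
The coefficient of $|\Delta_{ij}|^2$ in the integral is $\ln(s_i/s_j)/(s_i-s_j)$, read as $1/s_i$ if $s_i=s_j$. Hence
$$\|\Delta\|_S^2\le\sum_{i,j}|\Delta_{ij}|^2\,\frac{L|a_i-a_j|+1+2\Lambda}{\max\{s_i,s_j\}}.\tag{11}$$
Let $\tilde\rho$ be the point of the closed convex set $\mathcal C$ nearest to $\hat\rho$ in this norm. With $\tau'=\tau/\Lambda$, the rule outputs
$$\sigma=\frac{\tilde\rho+\tau'I}{1+m\tau'}.$$

The loss is always $O(L)$, so the event $\rho\notin\mathcal C$ contributes $O(L/n^2)$ to the cost. From now on we condition on a first stage with $\rho\in\mathcal C$.

Put $A=\rho+\tau'I$ and $B=\tilde\rho+\tau'I$. Then $B\le(1+\gamma)S\le3\Lambda A$. Since $\operatorname{tr}\rho\ln\rho\le\operatorname{tr}\rho\ln A$,
$$\mathrm D(\rho\|\sigma)\le\operatorname{tr}A(\ln A-\ln B)+m\tau'\ln(3\Lambda)+m\tau'.$$
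The last two terms are $o(L/n)$.

Put $\Delta=\rho-\tilde\rho$ and $X_v=\tilde\rho+v\Delta\in\mathcal C$ for $0\le v\le1$. Since $\operatorname{tr}A=\operatorname{tr}B$, Taylor's formula for $\operatorname{tr}X\ln X$ gives
$$\operatorname{tr}A(\ln A-\ln B)=\int_0^1(1-v)\int_{\tau'}^\infty q_{X_v+uI}(\Delta)\,du\,dv.$$
For $u\ge\tau$, we have $X_v+uI\ge(1-\gamma)(S+(u-\tau)I)$. For $u\le\tau$, we have $X_v+uI\ge(1-\gamma)(u/\tau)S$, and $\int_{\tau'}^\tau(\tau/u)^2du\le\Lambda\tau$. Projection onto $\mathcal C$ does not increase the distance to $\rho$. Therefore
$$\mathrm D(\rho\|\sigma)\le\frac{\|\hat\rho-\rho\|_S^2}{2(1-\gamma)^2}+o(L/n).$$

We take expectations and use (11). By (9), the diagonal and the pairs that are not separated contribute $O(M(\ln M+\Lambda)/n)$. For separated pairs, the terms $1+2\Lambda$ contribute $O(\Lambda\sqrt L/n)$. Both quantities are $o(L/n)$. Lemma 3 and (10) bound the remaining terms, and we obtain
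$$\mathbb E\,\mathrm D(\rho\|\sigma)\le(F_k(a)+o(1))\,L/n,$$
uniformly in $S$ and $\rho\in\mathcal C$.

In case (a), $F_k(a)=F_0(a)\le K_m$. In case (b), every $i>k$ has $s_i<M^2/t$, and hence $a_i\ge b-o(1)$. Replace these $a_i$ by $\max\{a_i,b\}$. Uniform continuity of $F_k$ then gives $F_k(a)\le K_m(b)+o(1)$. ∎

### 5.1 Proof of Lemma 2

Put $\tau_h=2^{-h}$ and $S_0=I$. For $h=0,\dots,H-1$, form the elementary estimate $\hat\rho$ in an eigenbasis of $S_h$, with $N_h=\lceil2^hL^{1.2}\rceil$. Set $S_{h+1}=\hat\rho+\tau_{h+1}I$, and finally $S=S_H$. This uses $O(nL^{-0.1})$ copies.

Suppose that
$$\tfrac12S_h\le\rho+\tau_hI\le2S_h,\tag{12}$$
which holds for $h=0$. In the eigenbasis of $S_h$, its eigenvalues $s_i$ then satisfy $s_i\ge\tau_h/2$ and $\rho_{ii}\le2s_i$.

Let $s_i\ge s_j$ and $u=\gamma\sqrt{s_is_j}/(16m)$. By Bernstein's inequality, each average used for the entry $(i,j)$ deviates from its mean by more than $u$ with probability at most
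$$2\exp\big(-N_hu^2/(10s_i)\big)\le2\exp(-cL^{1.1}),$$
where $c>0$ depends only on $m$.

If no such deviation occurs, then $S_h^{-1/2}(\hat\rho-\rho)S_h^{-1/2}$ has operator norm at most $\gamma/16$. Since $S_h\le4(\rho+\tau_{h+1}I)$, it follows that
$$\pm(\hat\rho-\rho)\le\tfrac\gamma4(\rho+\tau_{h+1}I).$$
This implies $(1-\gamma)S_{h+1}\le\rho+\tau_{h+1}I\le(1+\gamma)S_{h+1}$, and in particular (12) for $h+1$. A union bound over the $O(L)$ steps completes the proof. ∎

### 5.2 Proof of Lemma 3

*Separating the columns:* Fix an index $j$ that is the second member of some separated pair. Call $i$ a *reference* of $j$ if $(i,j)$ is separated. Let $t_j\le t$ be the largest power of two with $t_js_j\le M^{-3}$. It exists because $s_j\le2M^{-6}$.

A frequent reference satisfies $t_js_i\ge M^2$, since either $t_j=t$ or $t_js_j>M^{-3}/2$. Define
$$\eta_j=1-\frac mM,\qquad\eta_i=\begin{cases}M/(t_js_i)&\text{for a frequent reference }i,\\ Ms_j/s_i&\text{for a rare reference }i.\end{cases}$$
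Put $\eta_i=0$ for all other indices, and let $D_j=\operatorname{diag}(\sqrt{\eta_i})$. Every reference has $\eta_i\le1/M$. Hence $\sum_jD_j^2\le I$.

There is therefore a channel that maps one copy to a collection of registers, one for each $j$. Each register has the letters $1,\dots,m$ and an additional *blank* letter. The $j$-th Kraus operator applies $D_j$, puts the result in register $j$, and makes the other registers blank. The remaining Kraus operators make all registers blank. Register $j$ then has the marginal state
$$\rho'=D_j\rho D_j\oplus p_0,\qquad p_0=1-\operatorname{tr}(D_j\rho D_j).$$

We apply this channel to all $t$ copies, and measure the registers of index $j$ in blocks of $t_j$. Different indices $j$ involve different registers, so all these measurements can be made together. For fixed $j$, the blocks are independent and have the state $\omega=\rho'^{\otimes t_j}$.

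Put $\mu_i=t_j\eta_is_i$. Then $\mu_i=M$ for frequent references and $\mu_i\le M^{-2}$ for rare ones. Also $\mu_j\le M^{-3}$, and $\mu_j\le\mu_i/M$ for every reference $i$. With $T_i=T_{i\to j}$ acting on a block,
$$\operatorname{tr}(\omega T_i)=t_j\sqrt{\eta_i\eta_j}\,\rho_{ij}.$$
It suffices to find one measurement on a block, with statistics $Z_i$ for all references $i$, such that
$$\mathbb EZ_i=\operatorname{tr}(\omega T_i),\qquad\mathbb E|Z_i|^2\le\big(1+O(M^{-1/2})\big)\,\mu_i/\theta_{ij}.\tag{13}$$
Indeed, we then take for $Y_{ij}$ the average of $Z_i/(t_j\sqrt{\eta_i\eta_j})$ over the $t/t_j$ blocks.

*Comparison with a classical source:* The diagonal matrix $\bar\rho=(1+\gamma)D_jSD_j\oplus p_0$ dominates $\rho'$. Let $z\ge1$ be its trace. Since
$$(1+\gamma)s_i-\rho_{ii}\le2\gamma s_i+\tau\le2\gamma s_i+2s_j,$$
we have $t_j(z-1)=O(\gamma M+M^{-3})=O(1/M)$. Therefore
$$\omega\le(1+O(1/M))\,\bar\omega,\qquad\bar\omega=(\bar\rho/z)^{\otimes t_j}.\tag{14}$$
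The state $\bar\omega$ describes a random word with independent letters, in which $N_i$ has mean $\mu_i(1+O(1/M))$. All second moments below are traces against positive operators, so (14) lets us bound them under $\bar\omega$. By (2),
$$\operatorname{tr}(\bar\omega\,T_iT_i^*)\le2\mu_j.\tag{15}$$

*Frequent references:* Let $\Pi_0$ project onto the words consisting of blanks and frequent references. For frequent references $i$ and $l$, define the following operators on the range of $\Pi_0$:
$$G_{il}=\Pi_0T_i^*T_l\Pi_0-M\delta_{il}\Pi_0,\qquad\Gamma=\sum_{i,l}G_{il}^*G_{il},\qquad C=M\Pi_0+\sqrt{m\Gamma}.$$
The block matrix $G=(G_{il})$ is Hermitian, and Cauchy–Schwarz gives $G^2\le m\Gamma\otimes I$. Operator monotonicity of the square root then gives $G+MI\le C\otimes I$.

Put $V_i=T_iC^{-1/2}\Pi_0$. The block matrix $(V_i^*V_l)$ is at most the identity, and hence
$$Q:=\sum_{i\text{ frequent}}V_iV_i^*\le I.$$
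If there is no frequent reference, then $Q=0$. Since $C\ge M\Pi_0$, (15) gives
$$\operatorname{tr}(\bar\omega Q)=O(\mu_j/M).\tag{16}$$

On a word $w$ in the range of $\Pi_0$, the operator $T_i^*T_l$ acts as $T_{l\to i}$ if $i\ne l$, and as multiplication by $N_i(w)$ if $i=l$. Thus
$$w^*\Gamma w=\sum_i(N_i(w)-M)^2+\sum_{i\ne l}N_l(w).$$
It follows that $\operatorname{tr}(\bar\omega\Gamma)=O(M)$. By Jensen's inequality,
$$\operatorname{tr}(\bar\omega C)\le M+O(\sqrt M).\tag{17}$$

*Rare references:* For a rare reference $i$, let $\Pi_i$ project onto the words with one letter $i$ and otherwise only blanks and frequent references. Then $T_i\Pi_i$ is a partial isometry. Put
$$V_i=\sqrt{\theta_{ij}}\,(I-Q)T_i\Pi_i.$$
Summing over all references, we get
$$\sum_iV_iV_i^*\le Q+(I-Q)^2\le I.\tag{18}$$
This sum is supported on the words with exactly one letter $j$. The projectors $\Pi_0$ and $\Pi_i$ are mutually orthogonal and are supported on words without that letter.

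*The interference measurement:* Let $f$ run through an orthonormal eigenbasis of $C$ in the range of $\Pi_0$, and through orthonormal bases of the ranges of the $\Pi_i$. Let $\zeta=(\zeta_i)$ assign a fourth root of unity to each reference, and let $\pi$ be the uniform distribution on these assignments. To the outcome $(f,\zeta)$ we associate the operator $\pi(\zeta)vv^*$, where
$$v=f+\sum_i\zeta_iV_if.$$
These operators sum to $\Pi_0+\sum_i\Pi_i+\sum_iV_iV_i^*$. This is at most $I$ by (18) and the disjointness of the supports. One further outcome completes the measurement.

For a frequent reference $i$, let $Z_i'=\bar\zeta_i\sqrt{f^*Cf}$ when $f$ lies in the range of $\Pi_0$. For a rare reference $i$, let $Z_i'=\bar\zeta_i/\sqrt{\theta_{ij}}$ when $f$ lies in the range of $\Pi_i$. In all other cases let $Z_i'=0$.

The average of $\bar\zeta_i\,v^*\omega v$ over $\zeta$ equals $f^*\omega V_if$. For frequent $i$, we therefore have $\mathbb EZ_i'=\operatorname{tr}(\omega T_i\Pi_0)$. By (14), (15) and (17),
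$$\mathbb E|Z_i'|^2=\operatorname{tr}(\omega C)+\sum_{l\text{ frequent}}\operatorname{tr}(\omega T_l\Pi_0T_l^*)\le M+O(\sqrt M).$$
For rare $i$, we have $\mathbb EZ_i'=\operatorname{tr}(\omega(I-Q)T_i\Pi_i)$, and
$$\mathbb E|Z_i'|^2=\frac{\operatorname{tr}(\omega\Pi_i)+\operatorname{tr}(\omega V_iV_i^*)}{\theta_{ij}}\le(1+O(1/M))\,\frac{\mu_i+\mu_j}{\theta_{ij}}.$$
So the $Z_i'$ satisfy the second-moment bound in (13).

*Removing the bias:* We have $\operatorname{tr}(\omega T_i)-\mathbb EZ_i'=\operatorname{tr}(\omega R_i)$, where
$$R_i=\begin{cases}T_i(I-\Pi_0)&\text{for frequent }i,\\ T_i(I-\Pi_i)+QT_i\Pi_i&\text{for rare }i.\end{cases}$$
We claim that
$$\operatorname{tr}\omega(R_i^*R_i+R_iR_i^*)=O(\mu_i/M).\tag{19}$$
It suffices to check this under $\bar\omega$ for each summand $R$ of $R_i$.

Let $R=T_i(I-\Pi)$, with $\Pi=\Pi_0$ or $\Pi=\Pi_i$ as above. By (2), $\operatorname{tr}(\bar\omega R^*R)$ is the expectation of $N_i$ on the words outside $\Pi$. If such a word has the letter $i$ at one position, then another position holds $j$ or a rare reference. These letters have total expected count $O(M^{-2})$. Hence $\operatorname{tr}(\bar\omega R^*R)=O(\mu_i/M^2)$. Moreover, $\operatorname{tr}(\bar\omega RR^*)\le2\mu_j\le2\mu_i/M$ by (15).

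Now let $R=QT_i\Pi_i$. Changing a letter $i$ to $j$ multiplies the probability of a word by $\mu_j/\mu_i$. Hence $T_i\Pi_i\bar\omega\Pi_iT_i^*\le(\mu_i/\mu_j)\bar\omega$. Since $Q^2\le Q$, (16) gives $\operatorname{tr}(\bar\omega R^*R)=O(\mu_i/M)$. Finally, $RR^*\le Q$, so (16) also bounds $\operatorname{tr}(\bar\omega RR^*)$. This proves (19).

Write $R_i=R_i'+\mathrm iR_i''$ with $R_i'$ and $R_i''$ Hermitian. There are at most $2m$ such observables. On a block, we measure each of them with probability $M^{-1/2}$, as mutually exclusive choices. With the remaining probability $p\ge1-2mM^{-1/2}$, we perform the interference measurement. Define
$$Z_i=\begin{cases}Z_i'/p&\text{after the interference measurement},\\ \sqrt M\,y&\text{if }R_i'\text{ was measured with outcome }y,\\ \mathrm i\sqrt M\,y&\text{if }R_i''\text{ was measured with outcome }y,\\ 0&\text{otherwise}.\end{cases}$$
Then $\mathbb EZ_i=\operatorname{tr}(\omega T_i)$. Since $R_i'^2+R_i''^2=(R_i^*R_i+R_iR_i^*)/2$, (19) gives
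$$\mathbb E|Z_i|^2\le\mathbb E|Z_i'|^2/p+O(\mu_i/\sqrt M).$$
As $\theta_{ij}\le1$, this proves (13). ∎
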